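\documentclass[a4paper,10pt,preprint,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{im}

\begin{document}

\begin{frontmatter}
\title{Energy extraction from discrete-time port-Hamiltonian systems:\\ Symplectic integration and the existence of storage functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The discrete-time port-Hamiltonian (PH) systems that Kotyczka and Lef\`evre obtain by Gauss-Legendre collocation are lossless if the Hamiltonian is quadratic. We ask whether, for other Hamiltonians, they are passive with respect to \emph{some} storage function. For an analytic non-quadratic Hamiltonian and an equilibrium with controllable linearization, the answer is negative, except for at most $\lfloor(\nu-1)/s\rfloor$ step sizes, where $s$ is the number of stages and $\nu$ the controllability index. At all other step sizes, arbitrarily small periodic trajectories deliver net energy at the port. A corresponding statement holds for every symplectic Runge-Kutta method, and exceptional step sizes do occur. For mechanical systems with constant mass matrix we prove two further results. If all degrees of freedom are actuated and the potential is non-quadratic and defined on the whole space, no Runge-Kutta method of order at least two is globally passive with this port. Near a nondegenerate minimum of a $C^4$ potential, however, the third-order Radau IA method is passive, with an explicit modified storage function.
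\end{abstract}
\begin{keyword}
Port-Hamiltonian systems, discrete-time systems, passivity, storage functions, symplectic methods, controllability.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A \emph{symplectic} integrator does not in general conserve the energy of a Hamiltonian system. Its good long-time behavior comes from a \emph{modified} energy, which for analytic systems and small steps is conserved up to exponentially small terms, see \cite{HLW}, Chapter IX. For an open system, the counterpart of energy conservation is \emph{passivity}: the increase of a storage function is bounded by the energy supplied at the port. In particular, no periodic motion delivers net energy to the environment, see e.\,g. \cite{SJ}.

Kotyczka and Lef\`evre \cite{KL} define discrete-time port-Hamiltonian (PH) systems by collocation and equip them with a discrete port. For Gauss-Legendre collocation and a quadratic Hamiltonian $H$, the supplied energy equals the increment of $H$. Mehrmann and Morandin \cite{MM} extend this to descriptor systems. For general $H$, exact balances are obtained by replacing the pointwise gradient with a discrete gradient or a projection \cite{CH,GKT,KS}, while the backward error analysis in \cite{CMGH} works with a redefined output. On the negative side, Celledoni and H{\o}iseth (\cite{CH}, Prop.~III.6) show that every Runge-Kutta (RK) method violates the exact balance for some Hamiltonian. Related obstructions for closed systems are given in \cite{GM,IZ}.

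We keep the scheme and the port of \cite{KL}, and ask whether a modified energy restores the balance, at least as an inequality. \emph{Does a given discrete-time PH system have any storage function at all?} We prove three results.
\begin{enumerate}
\item Let the RK method be symplectic, and consider an equilibrium at which the linearization is controllable and the Taylor series of $H$ is not quadratic. For all but an explicitly bounded number of step sizes, there is no storage function on any neighborhood of the equilibrium (Theorem~\ref{thm:local}). A single input is allowed, and the interconnection matrix may depend on the state.
\item Consider a mechanical system with constant mass matrix, a force on every degree of freedom, and a non-quadratic $C^1$ potential on the whole space. No RK method of order at least two has a global storage function, at any step size (Theorem~\ref{thm:global}).
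\item For constant mass matrix and arbitrary force actuation, the two-stage Radau IA method has a storage function $H+O(h^3)$ near every nondegenerate minimum of a $C^4$ potential (Theorem~\ref{thm:radau}).
\end{enumerate}
The exceptional step sizes in the first result cannot be removed. We give a non-quadratic oscillator whose midpoint discretization is exactly lossless for one step size and has no storage function for any other.

Section~\ref{sec:setting} fixes the class of systems and the notion of storage. Section~\ref{sec:sympl} treats symplectic methods, and Section~\ref{sec:mech} treats general RK methods for mechanical systems. Section~\ref{sec:ex} contains exactly computed examples, and Section~\ref{sec:concl} closes with the questions that remain.

The closest earlier statements are Theorem~3 of \cite{KL} and Prop.~III.6 of \cite{CH}. Both concern an equality for the function $H$ itself, and in \cite{CH} the Hamiltonian is adapted to the method and every state is directly actuated. Here the system is prescribed, the storage function is arbitrary, and only an inequality is required. The resonance argument in Section~\ref{sec:sympl} is in the spirit of the test of Zakharov and Schulman \cite{ZS} for additional invariants of wave equations. The power-law case of Lemma~\ref{lem:sign} goes back to Langer and Maz'ya \cite{LM}.

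\section{Discrete-time PH systems and storage functions}
\label{sec:setting}

On an open set $\Omega\subset\IR^n$, consider the lossless PH system
\begin{equation}
\label{eq:ph}
\dot x=J(x)\nabla H(x)+G(x)u,\qquad y=G(x)^T\nabla H(x),
\end{equation}
with $J=-J^T$ and $u,y\in\IR^m$. We call a function \emph{quadratic} if it is a polynomial of degree at most two.

Let $(A,b)$ be a real $s$-stage RK method with $b^T\one=1$, where $\one=(1,\dots,1)^T$. A \emph{step} of size $h>0$ is a solution of
\begin{subequations}
\label{eq:scheme}
\begin{align}
\label{eq:rk}
x_i^k&=x_0^k+\sum_{j=1}^s a_{ij}v_j^k,\qquad x_0^{k+1}=x_0^k+\sum_{j=1}^s b_jv_j^k,\\
\label{eq:struct}
v_i^k&=h\big(J(x_i^k)\nabla H(x_i^k)+G(x_i^k)u_i^k\big),\qquad y_i^k=b_i\,G(x_i^k)^T\nabla H(x_i^k),
\end{align}
\end{subequations}
for $i=1,\dots,s$. The vectors $u^k,y^k\in\IR^{sm}$ collect the stage inputs and outputs. For collocation methods with orthogonal Lagrange polynomials, in particular for Gauss-Legendre methods, \eqref{eq:scheme} is the discrete-time PH system of \cite{KL}, Definition~1. As in that paper, the $s$ stage inputs are independent. Since $J$ is skew-symmetric, the supplied energy is
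\begin{equation}
\label{eq:supply}
h(y^k)^Tu^k=\sum_{i=1}^s b_i\nabla H(x_i^k)^Tv_i^k .
\end{equation}

\begin{dfn}
A \emph{storage function} on $X\times U\subset\Omega\times\IR^m$ is a function $S:X\to\IR$ such that
\begin{equation}
\label{eq:storage}
S(x_0^{k+1})-S(x_0^k)\le h(y^k)^Tu^k
\end{equation}
for every step with $x_0^k,\dots,x_s^k,x_0^{k+1}\in X$ and $u_1^k,\dots,u_s^k\in U$. A \emph{cycle} is a solution of \eqref{eq:scheme} that is periodic in $k$. A cycle of period $L$ is \emph{active} if $\sum_{k=1}^L h(y^k)^Tu^k<0$.
\end{dfn}

We require neither continuity nor a lower bound for $S$, and $S$ may depend on $h$. Summing \eqref{eq:storage} shows that an active cycle in $X\times U$ excludes every storage function on this set.

For a $C^1$ function $\phi$ and an $L$-periodic solution of \eqref{eq:rk}, put
\begin{equation}
W_\phi=\sum_{k=1}^L\sum_{i=1}^s b_i\nabla\phi(x_i^k)^Tv_i^k .
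\end{equation}
By \eqref{eq:supply}, a cycle is active if and only if $W_H<0$. We also use
\begin{equation}
\gamma(z)=(I-zA)^{-1}\one,\qquad R(z)=1+z\,b^T\gamma(z).
\end{equation}
The stability function $R$ is rational, and $R(0)=R'(0)=1$.

\section{Symplectic schemes near a controllable equilibrium}
\label{sec:sympl}

In this section $J$, $G$ and $H$ are $C^\infty$. Let $(x^*,u^*)$ be an equilibrium of \eqref{eq:ph}. Denote by $F$ the Jacobian of $J\nabla H+Gu^*$ at $x^*$, and put $G_*=G(x^*)$. We assume the following.
\begin{itemize}
\item[(A1)] The method is symplectic: $b_ia_{ij}+b_ja_{ji}=b_ib_j$ for all $i,j$.
\item[(A2)] The pair $(F,G_*)$ is controllable. Its controllability index $\nu\le n$ is the least integer for which $[G_*,FG_*,\dots,F^{\nu-1}G_*]$ has rank $n$.
\item[(A3)] $D^dH(x^*)\neq0$ for some $d\ge3$. We take the least such $d$ and put $H_d(x)=D^dH(x^*)[x,\dots,x]/d!$.
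\end{itemize}

For quadratic $\phi$, expansion of \eqref{eq:rk} gives the classical identity
\begin{equation}
\label{eq:quad}
\phi(x_0^{k+1})-\phi(x_0^k)=\sum_i b_i\nabla\phi(x_i^k)^Tv_i^k-\frac12\sum_{i,j}(b_ia_{ij}+b_ja_{ji}-b_ib_j)\,(v_i^k)^T\nabla^2\phi\,v_j^k ,
\end{equation}
see \cite{HLW}, Section IV.2. Under (A1), therefore, $W_\phi=0$ for all quadratic $\phi$. Applied to the invariant $qp$ of $\dot q=zq$, $\dot p=-zp$, the identity also gives $R(z)R(-z)=1$. Hence
\begin{equation}
R(z)=\frac{P(z)}{P(-z)},\qquad P(0)=1,\quad P'(0)=\tfrac12,
\end{equation}
with coprime real polynomials $P(z)$ and $P(-z)$. Let $r\ge1$ be the number of distinct complex zeros of $P$.

For the $s$-stage Gauss-Legendre method, $P$ is the numerator of the $(s,s)$ Pad\'e approximant of $e^z$, see \cite{HW}, Section IV.5. It satisfies $zP''-(z+2s)P'+sP=0$, so its zeros are simple and $r=s$.

\subsection{Reduction to the linearized scheme}

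The \emph{linearized scheme} consists of \eqref{eq:rk} and $v_i^k=h(Fx_i^k+G_*u_i^k)$.

\begin{lem}
\label{lem:lin}
If the linearized scheme has a periodic solution with $W_{H_d}<0$, then every neighborhood of $(x^*,u^*)$ contains an active cycle of \eqref{eq:scheme}.
\end{lem}

\begin{proof}
By (A2) there is a matrix $K$ such that $F_K=F+G_*K$ is nilpotent. Introduce new inputs $w_i^k$ by $u_i^k=u^*+K(x_i^k-x^*)+w_i^k$. At the equilibrium, the Jacobian of the stage equations with respect to $v^k$ is $I-hA\otimes F_K$, which is invertible for every $h$. Near the equilibrium the scheme is thus a smooth map $x_0^{k+1}=\Psi(x_0^k,w^k)$.

The finite sum $\Phi=\sum_{j\ge0}(b^TA^j\one)(hF_K)^j$ is a unipotent matrix. The derivatives of $\Psi$ at the equilibrium satisfy
\[
\Psi_x=I+h\Phi F_K,\qquad \Psi_w(\one\otimes I_m)=h\Phi G_* .
\]
The matrix $[\zeta I-\Psi_x,\ \Psi_w]$ has rank $n$ for every complex $\zeta$. For $\zeta\ne1$ this holds because $\Psi_x$ is unipotent, and for $\zeta=1$ because $[F_K,G_*]$ has rank $n$. By the discrete Fourier transform, the map
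\[
(x_0^k,w^k)_k\mapsto\big(x_0^{k+1}-\Psi(x_0^k,w^k)\big)_k
\]
on $L$-periodic sequences is a submersion at the equilibrium. Its zero set is locally a manifold, whose tangent space consists of the $L$-periodic solutions of the linearized scheme.

Given such a solution $(\hat x,\hat v,\hat u)$, we therefore obtain cycles
\[
(x,v,u)=(x^*,0,u^*)+\varepsilon(\hat x,\hat v,\hat u)+O(\varepsilon^2).
\]
The second-order Taylor polynomial of $H$ contributes exactly zero to $W_H$, by \eqref{eq:quad}. Hence $W_H=\varepsilon^dW_{H_d}(\hat x,\hat v)+O(\varepsilon^{d+1})$, which is negative for small $\varepsilon>0$.
\end{proof}

\subsection{Supplied energy of resonant modes}

Let $\mathcal X$ be the space of $\IR^n$-valued polynomials $\xi$ of degree at most $\nu-1$ such that
\begin{equation}
\label{eq:X}
(\lambda I-F)\xi(\lambda)\in\im G_*\quad\text{for all }\lambda .
\end{equation}
This condition is unchanged by state feedback. By Brunovsk\'y's theorem \cite{Br}, feedback and changes of coordinates turn $(F,G_*)$ into decoupled chains of integrators of lengths $\nu_j\le\nu$. Each chain contributes the element $(1,\lambda,\dots,\lambda^{\nu_j-1})^T$ to $\mathcal X$. It follows that the values of the elements of $\mathcal X$ span $\IR^n$. Moreover, every $a$ with $Fa\in\im G_*$ equals $\xi(0)$ for some $\xi\in\mathcal X$.

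By (A3) and multilinearity, we can fix $\xi_1,\dots,\xi_d\in\mathcal X$ such that
\begin{equation}
\Gamma(\lambda_1,\dots,\lambda_d)=D^dH(x^*)[\xi_1(\lambda_1),\dots,\xi_d(\lambda_d)]
\end{equation}
is not the zero polynomial. It has degree at most $\nu-1$ in each variable and does not depend on $h$.

Let $\psi$ be the inverse of $\log R$ near $0$, so that $R(\psi(w))=e^w$. It is holomorphic, odd and has real Taylor coefficients, so it maps imaginary numbers to imaginary numbers. For small $\theta_0>0$, consider the convex set
\[
\Theta=\Big\{\theta\in\IR^d:\ \sum_j\theta_j=0,\ |\theta_j|<\theta_0\Big\},
\]
and put $z(\theta)=(\psi(\ii\theta_1),\dots,\psi(\ii\theta_d))$. We have
\begin{equation}
\label{eq:disp}
z_1(\theta)+\dots+z_d(\theta)\not\equiv0\quad\text{on }\Theta .
\end{equation}
Otherwise the points $(\theta_1,\theta_2,-\theta_1-\theta_2,0,\dots,0)$, which are available since $d\ge3$, would show that $\psi$ is additive for small imaginary arguments. Then $\psi(w)=w$ and $R(z)=e^z$, which is not rational.

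\begin{lem}
\label{lem:modes}
If $\Gamma(z(\theta)/h)$ does not vanish identically on $\Theta$, then the linearized scheme has a periodic solution with $W_{H_d}<0$.
\end{lem}

\begin{proof}
With $z=z(\theta)$, consider
\begin{equation}
C(\theta)=\Big(\sum_{j=1}^d z_j\Big)\Big(\sum_{i=1}^s b_i\prod_{j=1}^d\gamma_i(z_j)\Big)\,\Gamma(z/h).
\end{equation}
The three factors are analytic on $\Theta$. None vanishes identically: the first by \eqref{eq:disp}, the second because it equals $1$ at $\theta=0$, and the third by assumption. So $C(\theta)\neq0$ at some $\theta\in\Theta\cap2\pi\mathbb Q^d$. Fix this point and a positive integer $L$ with $L\theta\in2\pi\mathbb Z^d$.

For each $j$, the complex sequence
\[
x_0^k=e^{\ii k\theta_j}\xi_j(z_j/h),\qquad x_i^k=\gamma_i(z_j)\,x_0^k,\qquad v_i^k=z_jx_i^k
\]
satisfies \eqref{eq:rk}, because $R(z_j)=e^{\ii\theta_j}$. By \eqref{eq:X} it solves the linearized scheme for a suitable $L$-periodic input. Multiply the $j$-th sequence by $\alpha_j\in\mathbb C$ with $|\alpha_j|=1$, add the complex conjugate, and sum over $j$. This gives a real $L$-periodic solution for every $\alpha$ in the $d$-torus.

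Put $\mathcal H(\alpha)=\sum_{k=1}^L\sum_{i=1}^s b_iH_d(x_i^k)$ for this solution. The $z_j$ are imaginary, and $v_i^k$ is the derivative of $x_i^k$ along the rotation $\alpha_j\mapsto e^{\tau z_j}\alpha_j$ of the torus. Thus
\[
W_{H_d}(\alpha)=\frac{d}{d\tau}\Big|_{\tau=0}\mathcal H(e^{\tau z_1}\alpha_1,\dots,e^{\tau z_d}\alpha_d),
\]
and $W_{H_d}$ has mean zero on the torus.

On the other hand, $W_{H_d}$ is a homogeneous polynomial of degree $d$ in $\alpha,\bar\alpha$. No other monomial of degree $d$ coincides with $\alpha_1\cdots\alpha_d$ on the torus. Since $\sum_j\theta_j=0$, the coefficient of this monomial is $L\,C(\theta)\ne0$. The real function $W_{H_d}$ thus has mean zero and is not identically zero, so it takes negative values.
\end{proof}

\subsection{Exceptional step sizes}

It remains to count the step sizes to which Lemma~\ref{lem:modes} does not apply. The points $z(\theta)$ are zeros of
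\begin{equation}
\Pi(z)=\prod_{j=1}^dP(z_j)-\prod_{j=1}^dP(-z_j).
\end{equation}
We have $\Pi(0)=0$ and $\nabla\Pi(0)=(1,\dots,1)^T$. Hence exactly one irreducible factor $\Pi_0$ of $\Pi$ over $\mathbb C$ vanishes at $0$, and we can normalize its linear part to $z_1+\dots+z_d$. Near $0$, the zeros of $\Pi$ and $\Pi_0$ coincide.

\begin{lem}
\label{lem:deg}
The degree of $\Pi_0$ in $z_1$ is at least $r$.
\end{lem}

\begin{proof}
Set $z_4=\dots=z_d=0$. Then $\Pi$ becomes the corresponding polynomial in three variables, and $\Pi_0$ becomes a divisor $f(z_1,z_2,z_3)$ of it which depends on $z_3$.

Fix a zero $\rho'$ of $P$. By coprimality $P(-\rho')\neq0$, and
\[
\Pi(z_1,\rho',z_3)=-P(-\rho')P(-z_1)P(-z_3).
\]
So $f(z_1,\rho',z_3)$ is the product of a divisor of $P(-z_1)$ and a divisor of $P(-z_3)$. The substitution $z_2=\rho'$ does not lower the $z_3$-degree of $\Pi$, and hence not that of $f$. The second divisor is therefore nonconstant. Let $\sigma$ be one of its zeros. Then $P(-\sigma)=0$ and $f(z_1,\rho',\sigma)=0$ for all $z_1$.

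Now let $\rho$ be any zero of $P$. In the same way, $f(\rho,z_2,z_3)=f_2(z_2)f_3(z_3)$, where $f_2$ divides $P(-z_2)$. We have $f_2(\rho')\ne0$ and $f(\rho,\rho',\sigma)=0$, so $f_3(\sigma)=0$. In particular $f(\rho,0,\sigma)=0$.

Thus $f(z_1,0,\sigma)$ has $r$ distinct zeros. It is not the zero polynomial, since it divides $\Pi(z_1,0,\sigma)=P(\sigma)P(z_1)$ and $P(\sigma)\neq0$.
\end{proof}

\begin{thm}[No local storage for symplectic schemes]
\label{thm:local}
Under (A1)--(A3), there is a set $\mathcal E$ of at most $\lfloor(\nu-1)/r\rfloor$ step sizes with the following property. For every $h>0$ outside $\mathcal E$, every neighborhood of $(x^*,u^*)$ contains an active cycle of \eqref{eq:scheme}, and hence carries no storage function.

One can take $\mathcal E=\emptyset$ for the Gauss-Legendre methods with $s\ge\nu$. One can also take $\mathcal E=\emptyset$ if $H_d(a)\ne0$ for some $a$ with $Fa\in\im G_*$.
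\end{thm}

\begin{proof}
Let $\mathcal E$ be the set of $h>0$ for which $\Gamma(z(\theta)/h)\equiv0$ on $\Theta$. For $h\notin\mathcal E$, Lemmas~\ref{lem:lin} and \ref{lem:modes} give the active cycles.

Let $h\in\mathcal E$. In the local coordinates $w_j=\log R(z_j)$, the zero set of $\Pi_0$ is the complex hyperplane $\sum_jw_j=0$. The holomorphic function $\Gamma(z/h)$ vanishes at the imaginary points of this hyperplane near $0$, and hence at all its points near $0$. A polynomial that vanishes on a nonempty open part of an irreducible complex hypersurface is divisible by the defining polynomial. So $\Pi_0(h\lambda)$ divides $\Gamma(\lambda)$.

For different $h>0$, the irreducible polynomials $\Pi_0(h\lambda)$ are not proportional. Otherwise $\Pi_0$ would be homogeneous, hence equal to $z_1+\dots+z_d$, which contradicts \eqref{eq:disp}. Their product over any finite subset of $\mathcal E$ therefore divides $\Gamma$. Comparing degrees in $\lambda_1$ and using Lemma~\ref{lem:deg} gives $r\,|\mathcal E|\le\nu-1$.

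For Gauss-Legendre methods $r=s$, so $\mathcal E$ is empty if $s\ge\nu$. In the last case of the statement, choose $\xi_1=\dots=\xi_d$ with $\xi_1(0)=a$. Then $\Gamma(0)\ne0$, and $\mathcal E$ is empty by definition.
\end{proof}

An analytic function on a connected set is either quadratic or satisfies (A3). With \eqref{eq:quad}, we obtain a converse to the exact energy balance of \cite{KL}.

\begin{cor}
Let $H$ be analytic on a connected set $\Omega$, let (A2) hold at an equilibrium, and use the $s$-stage Gauss-Legendre method. For all but at most $\lfloor(\nu-1)/s\rfloor$ step sizes, and in particular for all sufficiently small ones, the following are equivalent.
\begin{itemize}
\item[(i)] $H$ is quadratic.
\item[(ii)] Every step satisfies $H(x_0^{k+1})-H(x_0^k)=h(y^k)^Tu^k$.
\item[(iii)] There is a storage function on some neighborhood of the equilibrium.
\end{itemize}
\end{cor}

\begin{rmk}
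The point $\theta$ in the proof of Lemma~\ref{lem:modes} can be taken arbitrarily close to $0$. To first order in the amplitude, the active cycle then consists of $d$ harmonics with arbitrarily many steps per oscillation. For Gauss-Legendre methods the stage times are distinct, so the inputs of the cycle are samples of a smooth periodic signal.
\end{rmk}

\section{General Runge-Kutta schemes for mechanical systems}
\label{sec:mech}

We now drop (A1) and ask whether numerical dissipation can restore passivity. Consider
\begin{equation}
\label{eq:mech}
\dot q=p,\qquad \dot p=-\nabla V(q)+Bu,\qquad y=B^Tp,\qquad H=\tfrac12|p|^2+V(q),
\end{equation}
with $q,p\in\IR^\ell$. Any constant positive definite mass matrix reduces to this case by a linear change of coordinates, which commutes with \eqref{eq:scheme}.

\subsection{Cycles of unrestricted amplitude}

Along slow cycles, the leading term of the supplied energy will be a multiple of
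\[
E_N[\eta]=\int g(\eta(t))\,\eta^{(N)}(t)\,dt .
\]
Here $g$ is the derivative of $V$ along a line, $\eta$ is a real periodic function, and the integral extends over one period.

\begin{lem}
\label{lem:sign}
Let $g:\IR\to\IR$ be continuous and not affine, and let $N\ge3$. Then $E_N$ takes both signs on real trigonometric polynomials of period $2\pi$.
\end{lem}

\begin{proof}
Suppose that $E_N$ does not change sign. By approximation in $C^N$ and rescaling of time, the same holds on the smooth periodic functions of all periods. We show that $g$ is affine.

\emph{Odd $N$.} Reversing time changes the sign of $E_N$, so $E_N\equiv0$. This property passes to translates of $g$ and hence to its mollifications, so we may assume that $g$ is smooth. For $\eta_0=\cos t+\sin2t$, the coefficient of $\varepsilon^3$ in $E_N[a+\varepsilon\eta_0]$ is
\[
\tfrac12g''(a)\int_0^{2\pi}\eta_0^2\,\eta_0^{(N)}dt=\pm\tfrac\pi2(2^{N-1}-1)\,g''(a).
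\]
Thus $g''=0$.

\emph{Even $N=2k$, $k\ge2$.} After replacing $g$ with $-g$ if necessary, $(-1)^kE_N\ge0$. For $T>k$ and $a\in\IR^{k+1}$, let $\eta_a$ minimize $\int_0^T(\eta^{(k)})^2dt$ among the $T$-periodic functions with $\eta^{(k)}\in L^2$ and $\eta(j)=a_j$ for $j=0,\dots,k$. This spline depends linearly on $a$, and the minimum is $a^TK_Ta$ with a symmetric matrix $K_T\ge0$. The first variation gives
\[
\int_0^T\eta_a^{(k)}\varphi^{(k)}dt=\sum_{j=0}^k\varphi(j)(K_Ta)_j
\]
for all smooth $T$-periodic $\varphi$. So $(-1)^k\eta_a^{(2k)}$ consists of the point masses $(K_Ta)_j$ at $t=j$. Applying the sign condition to mollifications of $\eta_a$ and passing to the limit, we get
\begin{equation}
\label{eq:KT}
g(a)^TK_Ta\ge0\quad\text{for all }a\in\IR^{k+1},
\end{equation}
where $g$ acts componentwise.

Let $\delta_j=(-1)^j\binom kj$. The matrices $K_T$ have three properties.
\begin{itemize}
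\item They stay bounded as $T\to\infty$, since $a$ can be interpolated with fixed bump functions.
\item $a^TK_Ta\ge(\delta^Ta)^2$. Indeed, $\pm\delta^Ta$ is the integral of $\eta_a^{(k)}$ against the cardinal B-spline on $[0,k]$, whose $L^2$ norm is at most one.
\item $a^TK_Ta=O(1/T)$ if $\delta^Ta=0$. In this case $a_j=\omega(j)$ for a polynomial $\omega$ of degree less than $k$. Take a smooth $\chi$ supported in $(-\frac12,\frac12)$ and equal to one near $0$. For large $T$, the periodic extension of $\omega(t)\chi(t/T)$ interpolates $a$, and its $k$-th derivative is $O(1/T)$ uniformly.
\end{itemize}
Along a sequence $T\to\infty$, therefore, $K_T$ tends to a positive multiple of $\delta\delta^T$. Now \eqref{eq:KT} gives $(\delta^Tg(a))(\delta^Ta)\ge0$. By continuity, $\delta^Ta=0$ implies $\delta^Tg(a)=0$.

Put $\vartheta=\delta_0/(\delta_0+\delta_2)\in(0,1)$. Choose $a_0,a_2$ freely and set all other $a_j$ equal to $\vartheta a_0+(1-\vartheta)a_2$. Since $\sum_j\delta_j=0$, we have $\delta^Ta=0$, and hence
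\[
g(\vartheta a_0+(1-\vartheta)a_2)=\vartheta g(a_0)+(1-\vartheta)g(a_2).
\]
A continuous solution of this equation is affine.
\end{proof}

\begin{thm}[No global storage beyond order one]
\label{thm:global}
Let $B=I$, and let $V\in C^1(\IR^\ell)$ be non-quadratic. For every RK method of order at least two and every $h>0$, the scheme \eqref{eq:scheme} for \eqref{eq:mech} has an active cycle. Hence it has no storage function on $\IR^{2\ell}\times\IR^\ell$.
\end{thm}

\begin{proof}
A function that is quadratic on every line is quadratic. So there are a point $\bar q$ and a unit vector $e$ for which $g(t)=e^T\nabla V(\bar q+te)$ is not affine. We look for steps of the form
\[
q_i=\bar q+Q_ie,\quad p_i=h^{-1}Y_ie\quad(0\le i\le s),\qquad u_i=\nabla V(q_i)+h^{-2}Z_ie\quad(1\le i\le s).
\]
With the stage vectors $Q,Y,Z\in\IR^s$, the scheme becomes the linear system
\begin{equation}
\label{eq:double}
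Q^k=Q_0^k\one+AY^k,\quad Y^k=Y_0^k\one+AZ^k,\quad Q_0^{k+1}=Q_0^k+b^TY^k,\quad Y_0^{k+1}=Y_0^k+b^TZ^k .
\end{equation}
The energy supplied in one step is $\sum_ib_i\big(g(Q_i)Y_i+h^{-2}Y_iZ_i\big)$.

Write $e^z-R(z)=\kappa z^N+O(z^{N+1})$ with $\kappa\neq0$. The order assumption gives $N\ge3$. The function $\beta(z)=(R(z)-e^z)/(e^z-1)$ is analytic near $0$, with leading term $-\kappa z^{N-1}$. By substitution, \eqref{eq:double} has the solution proportional to $e^{kz}$ with amplitudes
\begin{gather*}
\hat Z=z^2\gamma,\qquad \hat Y_0=z(1+\beta),\qquad \hat Y=z(\gamma+\beta\one),\\
\hat Q_0=1+\beta+\frac{z\beta}{e^z-1},\qquad \hat Q=\gamma+(\hat Q_0-1)\one+z\beta A\one .
\end{gather*}
These are analytic near $z=0$, have real Taylor coefficients, and satisfy
\begin{equation}
\label{eq:symbols}
\hat Q=\one+O(z),\qquad \hat Y=z\hat Q+\kappa z^N\one+O(z^{N+1}),\qquad \hat Z=z\hat Y+O(z^{N+1}).
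\end{equation}

By Lemma~\ref{lem:sign}, there is a real trigonometric polynomial $\eta=\sum_l\eta_le^{\ii lt}$ with $\kappa E_N[\eta]<0$. For a large integer $L$, put $\varepsilon=2\pi/L$ and $Q(t)=\sum_l\hat Q(\ii l\varepsilon)\eta_le^{\ii lt}$, and define the other variables in the same way. For every $t_0$, sampling at $t=t_0+k\varepsilon$ gives a real cycle of period $L$. By \eqref{eq:symbols}, uniformly in $t$,
\[
Q_i=\eta+O(\varepsilon),\qquad Y_i=\varepsilon Q_i'+\kappa\varepsilon^N\eta^{(N)}+O(\varepsilon^{N+1}),\qquad Z_i=\varepsilon Y_i'+O(\varepsilon^{N+1}).
\]
The integrals of $g(Q_i)Q_i'$ and $Y_iY_i'$ over a period vanish. The mean of $W_H$ over $t_0\in[0,\varepsilon]$ is therefore
\[
\frac1\varepsilon\int_0^{2\pi}\sum_ib_i\big(g(Q_i)Y_i+h^{-2}Y_iZ_i\big)dt=\varepsilon^{N-1}\big(\kappa E_N[\eta]+o(1)\big).
\]
This is negative for large $L$, so one of the cycles is active.
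\end{proof}

\begin{rmk}
The order assumption is needed. For the implicit Euler method, \eqref{eq:supply} equals $\nabla H(x_0^{k+1})^T(x_0^{k+1}-x_0^k)$, so every convex $H$ is a global storage function.
\end{rmk}

\subsection{A local storage function for Radau IA}

Theorem~\ref{thm:global} gives no bound on the amplitude of the cycle. We now show that, in contrast to the symplectic case, small active cycles need not exist. The two-stage Radau IA method has order three and the coefficients
\[
A=\begin{bmatrix}1/4&-1/4\\1/4&5/12\end{bmatrix},\qquad b=\begin{bmatrix}1/4\\3/4\end{bmatrix},
\]
see \cite{HW}, Section IV.5. We omit the index $k$ and write $x_+=x_0^{k+1}$. As in the familiar discontinuous Galerkin interpretation of the method, a step is a jump followed by a straight segment:
\begin{equation}
\label{eq:dg}
x_1=x_0+\tfrac14(v_1-v_2),\qquad x_2=x_1+\tfrac23v_2,\qquad x_+=x_1+v_2 .
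\end{equation}
For $\varphi(\tau)=H(x_1+\tau v_2)$, the error formula of Radau quadrature reads
\[
\tfrac14\varphi'(0)+\tfrac34\varphi'(\tfrac23)=\varphi(1)-\varphi(0)-\tfrac1{216}\varphi^{(4)}(\tau_*)
\]
with some $\tau_*\in[0,1]$. Inserting $v_1=v_2+4(x_1-x_0)$ in \eqref{eq:supply} gives
\begin{equation}
\label{eq:radaudefect}
hy^Tu-H(x_+)+H(x_0)=H(x_0)-H(x_1)-\nabla H(x_1)^T(x_0-x_1)-\tfrac1{216}\varphi^{(4)}(\tau_*).
\end{equation}
The last term may be negative. It can be compensated by a correction of the storage function.

\begin{thm}[Local passivity of Radau IA]
\label{thm:radau}
Let $V$ be $C^4$ near $0$, with $\nabla V(0)=0$ and $\nabla^2V(0)>0$. Let $B$ be arbitrary and $h_0>0$. There are constants $C,\varrho>0$ such that, for all $0<h\le h_0$,
\begin{equation}
S(q,p)=H(q,p)-2Ch^3\,|p|^2\,p^Tq
\end{equation}
is a storage function on $\{|x|\le\varrho\}\times\IR^m$ for the two-stage Radau IA discretization of \eqref{eq:mech}. It has a strict local minimum at the origin.
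\end{thm}

\begin{proof}
Choose $\mu,C>0$ such that $\nabla^2V\ge\mu I$ and $|D^4V[e,e,e,e]|\le216\,C|e|^4$ on a ball around $0$. Let $\varrho$ be at most its radius, and consider a step whose states have norm at most $\varrho$. Put
\[
a=|p_2|,\qquad \delta=|p_1-p_0|+|p_2-p_1|\le4\varrho .
\]
The $q$-component of $v_i$ is $hp_i$. By \eqref{eq:dg}, $q_1-q_0=\frac h4(p_1-p_2)$ and $p_+=p_2+\frac12(p_2-p_1)$. In particular, $p_0$, $p_1$ and $p_+$ lie within distance $\delta$ of $p_2$. The kinetic energy does not contribute to $\varphi^{(4)}$, so \eqref{eq:radaudefect} yields
\begin{equation}
\label{eq:est1}
hy^Tu-H(x_+)+H(x_0)\ge\tfrac12|p_1-p_0|^2+\tfrac{\mu h^2}{32}|p_2-p_1|^2-Ch^4a^4\ge\mu_0h^2\delta^2-Ch^4a^4,
\end{equation}
with $\mu_0=\min\{1/(4h_0^2),\mu/64\}$.

For $T(q,p)=|p|^2p^Tq$ we have
\[
T(x_+)-T(x_0)=h|p_0|^2p_0^T\big(\tfrac14p_1+\tfrac34p_2\big)+\big(|p_+|^2p_+-|p_0|^2p_0\big)^Tq_+ .
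\]
The first term differs from $ha^4$ by at most $4h\delta(a+\delta)^3\le20h_0\varrho\,\delta(a+\delta)^2$. The second has modulus at most $6\varrho\,\delta(a+\delta)^2$. Also,
\[
h^3\delta(a+\delta)^2\le2h^3\delta a^2+2h^3\delta^3\le h^4a^4+(1+8h_0\varrho)h^2\delta^2 .
\]
For $\varrho\le1$ there is thus a constant $C_1$, depending only on $h_0$, such that
\begin{equation}
\label{eq:est2}
h^3\big(T(x_+)-T(x_0)\big)\ge h^4a^4-C_1\varrho\,(h^4a^4+h^2\delta^2).
\end{equation}
Adding $2C$ times \eqref{eq:est2} to \eqref{eq:est1} gives
\[
hy^Tu-S(x_+)+S(x_0)\ge(\mu_0-2CC_1\varrho)h^2\delta^2+C(1-2C_1\varrho)h^4a^4 .
\]
This is nonnegative for small $\varrho$, independently of $h\le h_0$. The last assertion holds because the correction is quartic and $\nabla^2H(0)>0$.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Duffing oscillator and spring chains}

Let $V(q)=\frac12q^2+\frac14q^4$ and $B=1$, and use the midpoint rule with $h=1$. For any $\varepsilon\neq0$, the states
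\[
(q,p)=\varepsilon(0,4),\quad\varepsilon(3,2),\quad\varepsilon(1,-6)
\]
satisfy $q_+-q_0=\frac12(p_0+p_+)$ cyclically, and the momentum equation determines the three inputs. Only the quartic term contributes to the supplied energy, which is
\[
W_H=\varepsilon^4\Big(3\big(\tfrac32\big)^3-2\cdot2^3-\big(\tfrac12\big)^3\Big)=-6\varepsilon^4 .
\]

The Radau IA discretization of this oscillator has a local storage function by Theorem~\ref{thm:radau}, and no global one by Theorem~\ref{thm:global}. The correction of $H$ is necessary: for a step with $p_0=p_1=p_2\neq0$, the right-hand side of \eqref{eq:radaudefect} is $-h^4p_2^4/36$.

For an underactuated example, take $\ell$ unit masses in a row. Identical springs join neighboring masses and attach the first mass to a wall, and a single force acts on the last mass. Let the spring energy $\phi$ be analytic and non-quadratic, with $\phi'(0)=0<\phi''(0)$. The stiffness matrix is irreducible and tridiagonal, so (A2) holds. The static displacement $a$ that stretches every spring by one unit satisfies $Fa\in\im G_*$ and $H_d(a)=\ell\phi^{(d)}(0)/d!\ne0$. By Theorem~\ref{thm:local}, no symplectic RK method has a storage function near the rest position, at any step size.

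\subsection{An exceptional step size}

Adding a difference $\Lambda(q_+)-\Lambda(q_0)$ to a discrete Lagrangian only shifts the momenta, see e.\,g. \cite{MW}. Applied to the midpoint Lagrangian of the harmonic oscillator, this observation suggests the following example. For $0<\mu<1$, let
\[
H(q,p)=\max_{w\in\IR}\Big(pw-\tfrac12w^2+\tfrac12q^2-\mu\cos q\,\sin w\Big).
\]
The expression in parentheses is uniformly concave in $w$, so $H$ is analytic on $\IR^2$. The maximizer satisfies
\[
p=w+\mu\cos q\cos w,\qquad H_p=w,\qquad H_q=q+\mu\sin q\sin w .
\]
The point $(0,\mu)$ is a strict minimum with $\nabla^2H=I$ and $H_{qqp}=\mu\neq0$. The system
\[
\dot q=H_p,\qquad\dot p=-H_q+u,\qquad y=H_p
\]
therefore satisfies (A2) with $\nu=2$ and (A3) with $d=3$.

Apply the midpoint rule with $h=2$. If $(q,p)$ is the stage value, the initial and final states are $q_\mp=q\mp w$ and $p_\mp=p\mp(u-H_q)$. The addition formula for the cosine gives
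\[
p_\pm-\mu\cos q_\pm=w\pm(u-q).
\]
For $S(q,p)=\frac12q^2+\frac12(p-\mu\cos q)^2$ we obtain
\[
S(q_+,p_+)-S(q_-,p_-)=2qw+2w(u-q)=h\,yu .
\]
So the discrete-time system is exactly lossless on the whole plane for $h=2$. Theorem~\ref{thm:local} allows only one exceptional value. For every other $h>0$, there is no storage function on any neighborhood of the equilibrium. In particular, the bound on $|\mathcal E|$ is attained for $s=1$ and $\nu=2$.

\section{Conclusions}
\label{sec:concl}

For analytic Hamiltonians and an equilibrium with controllable linearization, the restriction to quadratic energies in the exact balance of \cite{KL} is necessary, apart from finitely many step sizes. Changing the storage function or relaxing the balance to an inequality does not remove it, because resonant modes of the scheme deliver energy at the port. For mechanical systems with constant mass matrix, the numerical dissipation of Radau IA restores passivity near a nondegenerate minimum. If all degrees of freedom are actuated and the potential is non-quadratic, no RK method of order at least two restores it on the whole space.

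All statements refer to the port in \eqref{eq:struct}, with independent stage inputs. They do not cover outputs formed from averaged gradients, non-diagonal weight matrices, or partitioned methods such as the Lobatto pairs. We do not know whether a system can have more than one exceptional step size at which a storage function exists. We also leave open whether Theorem~\ref{thm:radau} has an analogue of order greater than three.

\end{document}
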